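# Eigenvector Transmission and the Minimum Power of Gaussian-Input Codes Under the Near-Zero Bandwidth Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a Gaussian channel of unknown quality $Q$ with bandwidth approaching zero. Uncoded transmission cannot meet the rational fidelity-quality profile $\alpha Q^2/(1+\alpha Q^2)$ at any power, and the known remedy is to add digital layers. We ask what nonlinear codes can achieve when the channel input remains Gaussian, with arbitrary covariance. Transmitting the top eigenvector of a matrix of source samples meets the profile with power $\sqrt\alpha$. We prove a converse for all Gaussian-input codes, which holds at every blocklength and is asymptotically tight for signal-to-noise ratios up to $1.55$. Within this class we find the exact minimum power for the rational profiles with order two and three, approximately $0.970\,\alpha^{1/2}$ and $1.096\,\alpha^{1/3}$. For unrestricted codes and order two the exact value remains open, but the gap between the bounds is reduced from about 13 dB to less than 1.5 dB.

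## I. Introduction

When a unit-variance Gaussian source is sent over an additive white Gaussian noise (AWGN) channel with power $P$, known noise variance $N$, and $\kappa$ channel uses per source symbol, the least distortion is $(1+P/N)^{-\kappa}$. Baniasadi and Tuncel [1] studied the case in which the transmitter does not know the quality $Q=1/N$ and $\kappa$ is close to zero. The distortion then behaves as $1-\kappa F(Q)$, where $F$ is called the *fidelity*. One seeks the least power $P_{\min}(\mathcal F)$ that ensures $F\ge\mathcal F$ for a given profile $\mathcal F$. Their examples are the cases $L=1,2$ of the *rational profile with order $L$*,
$$
\mathcal F_L(Q)=\frac{\alpha Q^L}{1+\alpha Q^L}.
$$
Uncoded transmission is optimal for order one. It fails at every finite power for order two, for which [1] adds dirty-paper coded digital layers.

Uncoded transmission has two separate features: the encoder is linear, and the transmitted signal is Gaussian. We ask which of them causes the failure. More precisely, *how much power does a rational profile need if the encoder is arbitrary but the channel input must be a Gaussian vector?* Such codes put on the channel the same signal statistics as linear codes with arbitrary power allocation, and they contain no codeword to decode. We denote their minimum power by $P_G(\mathcal F)$.

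The failure turns out to be due to linearity. Our results are as follows.

1. Sending the top eigenvector of a matrix of source samples achieves the fidelity $2\big(PQ/(1+PQ)\big)^2$. This meets $\mathcal F_2$ with $P=\sqrt\alpha$. The scheme of [1] needs more than $1.07\sqrt\alpha$ with any number of layers.
2. Every Gaussian-input code satisfies $F(Q)\le\Phi(PQ)$ for an explicit function $\Phi$, and this is tight for $PQ\le1.55$. Consequently, for every $0<\kappa<1$, uncoded transmission is optimal among Gaussian-input codes exactly when $PQ\le0.615\ldots$
3. We determine $P_G(\mathcal F_2)$ and $P_G(\mathcal F_3)$. Within the class, eigenvector transmission is optimal for order three, and time sharing it with uncoded transmission is optimal for order two.
4. For unrestricted codes, $P_{\min}(\mathcal F_2)\le0.94\sqrt\alpha$. The lower bound of [1] is about $0.672\sqrt\alpha$.

Section II gives the notation and Section III discusses related work. Section IV proves the converse and Section V presents the scheme. Section VI treats the rational profiles and the effect of a digital layer.

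## II. Preliminaries and Notation

The source is $X\sim\mathcal N(0,\mathbf I_n)$. The receiver observes $V=U+W$, where $W\sim\mathcal N(0,N\mathbf I_m)$ is independent of $(X,U)$. Logarithms are natural.

**Definition 1.** A *code* is a possibly randomized map from $X\in\mathbb R^n$ to $U\in\mathbb R^m$. Its power is $\frac1m\mathbb E\|U\|^2$, and its fidelity is
$$
F(Q)=\frac1m\,\mathbb E\big\|\mathbb E[X|V]\big\|^2 .
$$
It is a *Gaussian-input code* if $U$ is a Gaussian vector, with any mean and covariance. The pair $(X,U)$ need not be jointly Gaussian.

**Definition 2.** The pair $(\mathcal F,P)$ is *achievable* if some sequence of codes with power at most $P$ has $\liminf_i F_i(Q)\ge\mathcal F(Q)$ for every $Q>0$. The infimum of such $P$ is $P_{\min}(\mathcal F)$. When only Gaussian-input codes are allowed, it is $P_G(\mathcal F)$.

This is the same $P_{\min}$ as in [1]. Indeed, the least distortion of a code is exactly $1-\frac mnF(Q)$, and repeating the code and appending untransmitted source samples lowers $\kappa=m/n$ without changing $F$. Time sharing between codes acting on disjoint source samples averages both power and fidelity, and it keeps the input Gaussian.

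We use two comparison results for centered Gaussian vectors $\xi,\xi'$ indexed by a finite set $\mathcal I$.

* **Sudakov–Fernique inequality** [2]. If $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\xi'_i-\xi'_j)^2$ for all $i,j$, then $\mathbb E\max_i\xi_i\le\mathbb E\max_i\xi'_i$.
* **Concavity in the covariance** [3, Proposition 5.5]. Let a group act transitively on $\mathcal I$. Then $\mathbb E\ln\sum_ie^{\xi_i}$ is a concave function of the covariance of $\xi$ on the set of invariant positive semidefinite matrices. Replacing $\xi$ by $\beta\xi$, dividing by $\beta$, and letting $\beta\to\infty$ gives the same conclusion for $\mathbb E\max_i\xi_i$.

Let $h_k$, $k\in\{0,1,\dots\}^m$, be the orthonormal Hermite polynomials for $G\sim\mathcal N(0,\mathbf I_m)$. If the pairs $(G_j,G'_j)$ are independent standard Gaussian pairs with correlations $q_j$, then
$$
\mathbb E[h_k(G)|G']=q^k\,h_k(G'),\qquad q^k=\prod_jq_j^{k_j}. \tag{1}
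$$
A vector-valued polynomial $\varphi=\sum_k\varphi_kh_k$ satisfies $\mathbb E\|\partial_j\varphi(G)\|^2=\sum_kk_j\|\varphi_k\|^2$.

Finally, we define $\Phi$. For a signal-to-noise ratio (SNR) $x$, put
$$
s=s(x)=\frac{x}{1+x}.
$$
As functions of $x$, the curves $s$ and $2s^2$ have tangents with slopes $(1-s)^2$ and $4s(1-s)^2$, and with intercepts $s^2$ and $2s^2(2s-1)$, respectively. Let $\rho=0.774963\ldots$ be the root in $(0.7,0.8)$ of
$$
6\rho^4-4\rho^3-4\rho^2+4\rho-1=0 .
$$
Define $x_1,x_2$ by $s(x_1)=1-2\rho(1-\rho^2)$ and $s(x_2)=\rho^2$. The tangent to $s$ at $x_1$ and the tangent to $2s^2$ at $x_2$ then have equal slopes, and the quartic says that their intercepts are equal. Call this common tangent $a_0+b_0x$. Numerically,
$$
x_1\approx0.61527,\quad x_2\approx1.50356,\quad a_0\approx0.145092,\quad b_0\approx0.383273 .
$$
Set
$$
\Phi(x)=\begin{cases}
s(x), & 0\le x\le x_1,\\
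a_0+b_0x, & x_1\le x\le x_2,\\
2s(x)^2, & x_2\le x\le1.55,\\
(21142+49600x)/132651, & x\ge1.55 .
\end{cases}
$$
The last piece is the tangent to $2s^2$ at $1.55$. Since $s$ is concave and $2s^2$ is concave for $x\ge\frac12$, the function $\Phi$ is increasing, concave, and differentiable.

## III. Related Work

In [1], the point-to-point converse gives
$$
P_{\min}(\mathcal F)\ge\sup_{Q>0}\frac{e^{\mathcal F(Q)}-1}{Q}, \tag{2}
$$
and the upper bound reported for $\mathcal F_2$ is about 13 dB higher. Profiles were introduced in [4] for infinite bandwidth, where nonlinear analog layers were later used in [5].

In [6] and [7], hybrid digital-analog codes are designed for broadcasting under bandwidth mismatch. Their analog parts are linear in the source or in a quantization error. In [8], the outer bound of Tian, Diggavi, and Shamai for that problem is shown to reduce to the point-to-point bound under bandwidth compression.

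In [9], zero-delay nonlinear maps are optimized, and the optimal maps for a Gaussian channel are shown to become linear as the SNR vanishes. Our threshold for linear optimality allows any blocklength but restricts the input law. In the spin-glass codes of [10] and [11], the message is the spin configuration. In our scheme the source supplies the couplings, and the ground state is transmitted. Hermite expansions were applied to Gaussian channels in [12].

The main outside ingredient of our converse is the concavity theorem of [3], proved there for the study of spin glasses. A related statement with prescribed selection probabilities appears in [13]. The device of replacing a prescribed law by the permutations of a long list is used in [3] and [14]. The last step of Lemma 2 follows the classical Gaussian comparison bound for the top eigenvalue [15].

## IV. A Lower Bound on $P_G(\mathcal F)$

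We first bound how strongly a Gaussian vector can correlate with a polynomial of another Gaussian vector. The first lemma allows us to average over rotations.

Let $\mathbb T$ be the set of $l\times m$ matrices whose columns have norm $\sqrt l$. Let $O=(O_1,\dots,O_m)$ consist of independent uniformly distributed $l\times l$ orthogonal matrices. For $\sigma\in\mathbb T$, the matrix $O\sigma$ is obtained by applying $O_j$ to column $j$.

**Lemma 1.** Let $\Psi:\mathbb T\to\mathbb R^d$ be continuous. Let $Z$ be a continuous centered Gaussian process on $\mathbb T$ with
$$
\mathbb E\|\Psi(O\sigma)-\Psi(O\tau)\|^2\le\mathbb E(Z_\sigma-Z_\tau)^2\quad\text{for all }\sigma,\tau. \tag{3}
$$
If $X\sim\mathcal N(0,\mathbf I_d)$ and $S$ is uniform on $\mathbb T$, then for every joint law,
$$
\mathbb E\langle X,\Psi(S)\rangle\le\mathbb E\max_\sigma Z_\sigma .
$$

*Proof.* For a positive semidefinite $t\times t$ matrix $K$, define
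$$
A(K)=\mathbb E\max_\pi\sum_{i=1}^t\xi_{i,\pi(i)},
$$
where $\pi$ ranges over permutations and the rows of $\xi$ are independent $\mathcal N(0,K)$ vectors. The sums indexed by $\pi$ and $\pi'$ have covariance $\sum_iK_{\pi(i),\pi'(i)}$. This is linear in $K$ and invariant under the transitive action $\pi\mapsto\pi\circ\eta$ of the symmetric group. Hence $A$ is concave.

Draw $\sigma^1,\dots,\sigma^t$ independently and uniformly from $\mathbb T$, independently of $O$. Let $K$ and $K_O$ be the Gram matrices of the vectors $\Psi(\sigma^i)$ and $\Psi(O\sigma^i)$, respectively. They have the same law, so Jensen's inequality gives
$$
\mathbb EA(K)=\mathbb EA(K_O)\le\mathbb EA(\mathbb E_OK_O)\le t\,\mathbb E\max_\sigma Z_\sigma. \tag{4}
$$
In the last step we bounded each $\xi_{i,\pi(i)}$ by the maximum of its row, and then used (3) and the Sudakov–Fernique inequality.

For a lower bound, take independent copies $(X^i,S^i)$ of $(X,S)$, independent of the $\sigma^j$. We may realize $\xi_{ij}$ as $\langle X^i,\Psi(\sigma^j)\rangle$. Choose $\pi$ to minimize
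$$
\Delta_t=\frac1t\sum_i\|\Psi(S^i)-\Psi(\sigma^{\pi(i)})\|^2 .
$$
The minimum is the squared Wasserstein distance between two empirical measures of the same compactly supported law, so $\mathbb E\Delta_t\to0$. By the Cauchy–Schwarz inequality,
$$
\frac1t\,\mathbb EA(K)\ge\mathbb E\langle X,\Psi(S)\rangle-\sqrt{d\,\mathbb E\Delta_t}.
$$
Combine this with (4) and let $t\to\infty$. ∎

**Lemma 2.** Let $X\sim\mathcal N(0,\mathbf I_n)$ and $G\sim\mathcal N(0,\mathbf I_m)$ have any joint law. Every polynomial $\varphi:\mathbb R^m\to\mathbb R^n$ satisfies
$$
\mathbb E\langle X,\varphi(G)\rangle\le\sum_{j=1}^m\sqrt{\mathbb E\|\partial_j\varphi(G)\|^2}. \tag{5}
$$
Consequently, with $g_k=\mathbb E[Xh_k(G)]$, for all $w_1,\dots,w_m>0$,
$$
\sum_{k\ne0}\frac{\|g_k\|^2}{\sum_jk_j/w_j}\le\sum_{j=1}^mw_j. \tag{6}
$$

*Proof.* Take $l$ independent copies of $(X,G)$. Stack the copies of $X$ into $\mathbf X\in\mathbb R^{ln}$. Use the copies of $G$ as the rows of a matrix, and rescale each column to norm $\sqrt l$. The resulting matrix $S$ is uniform on $\mathbb T$.

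Let $\Psi$ apply $\varphi$ to each row. The first row of $S$ converges almost surely to the first copy of $G$, and each of its moments is bounded uniformly in $l$. Therefore
$$
\frac1l\,\mathbb E\langle\mathbf X,\Psi(S)\rangle\longrightarrow\mathbb E\langle X,\varphi(G)\rangle. \tag{7}
$$

Fix $\sigma,\tau\in\mathbb T$ with columns $\sigma_j,\tau_j$, and put $q_j=\langle\sigma_j,\tau_j\rangle/l$. Let $B$ and $B'$ be the first rows of $O\sigma$ and $O\tau$. The pairs $(B_j,B'_j)$ are independent. A standard Gaussian vector in $\mathbb R^l$ is a uniform unit vector multiplied by an independent length $\chi_l$. Hence, with $G'$ as in (1),
$$
\mathbb E\big[B_j^{\,u}(B'_j)^{v}\big]=\frac{l^{(u+v)/2}}{\mathbb E\chi_l^{u+v}}\;\mathbb E\big[G_j^{\,u}(G'_j)^{v}\big].
$$
The prefactor tends to one. It follows that $\mathbb E\langle\varphi(B),\varphi(B')\rangle=\sum_kc_{l,k}\,q^k$ is a polynomial in $q$ of degree bounded in $l$, and by (1), $c_{l,k}\to\|\varphi_k\|^2$.

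For $y,z\in[-1,1]$ we have $0\le1-yz\le(1-y)+(1-z)$. By induction, $0\le1-q^k\le\sum_jk_j(1-q_j)$. Thus
$$
\mathbb E\|\Psi(O\sigma)-\Psi(O\tau)\|^2=2l\sum_kc_{l,k}(1-q^k)\le\sum_jv_{l,j}\|\sigma_j-\tau_j\|^2,
$$
where $v_{l,j}=\sum_kk_j|c_{l,k}|\to\mathbb E\|\partial_j\varphi(G)\|^2$.

So (3) holds for $Z_\sigma=\sum_j\sqrt{v_{l,j}}\,\langle\Gamma_j,\sigma_j\rangle$ with independent $\Gamma_j\sim\mathcal N(0,\mathbf I_l)$. This process has $\mathbb E\max Z\le l\sum_j\sqrt{v_{l,j}}$. Lemma 1 and (7) give (5).

To prove (6), let $T$ be the part of its left side coming from a finite set of indices $k$. Take $\varphi_k=g_k/\sum_j(k_j/w_j)$ on this set and $\varphi_k=0$ elsewhere. Then
$$
\mathbb E\langle X,\varphi(G)\rangle=T=\sum_j\frac{\mathbb E\|\partial_j\varphi(G)\|^2}{w_j}.
$$
By (5) and the Cauchy–Schwarz inequality, $T\le(T\sum_jw_j)^{1/2}$, which gives (6). ∎

The next two lemmas provide the weights $w_j$.

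**Lemma 3.** For all integers $p\ge1$ and all $x\ge0$, we have $p\,s(x)^p\le\Phi(x)$.

*Proof.* The inequality $(p+1)s^{p+1}\ge ps^p$ holds exactly when $x\ge p$. So for $p-1\le x\le p$, the largest term is the $p$th.

On $[0,1]$ and $[1,2]$, the claim holds because the concave functions $s$ and $2s^2$, respectively, lie below their tangents.

On $[2,3]$, the function $3s^3$ is concave. Its tangent at $x=5/2$ has endpoint values $2175/2401<0.906$ and $3075/2401<1.2808$. On this interval $\Phi$ is affine, with $\Phi(2)>0.907$ and $\Phi(3)>1.2811$.

For $x\ge3$, maximizing over real $p$ gives
$$
ps^p\le\psi(x)=\frac1{e\ln(1+1/x)}=\frac1e\int_0^1x^{1-t}(1+x)^t\,dt .
$$
The integral shows that $\psi$ is concave. Since $\psi(3)<1.279<\Phi(3)$ and $\psi'(3)<0.371<\Phi'(3)$, we have $\psi\le\Phi$ on $[3,\infty)$. ∎

**Lemma 4.** Let $\ell(x)=a+bx$ with $a,b>0$, and suppose that $p\,s(x)^p\le\ell(x)$ for all integers $p\ge1$ and all $x>0$. Then for every $p$ and all $y_1,\dots,y_p>0$,
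$$
\prod_{i=1}^ps(y_i)\cdot\sum_{i=1}^p\frac1{\ell(y_i)}\le1 .
$$

*Proof.* Put $z_i=1/s(y_i)>1$ and $\Pi=\prod_iz_i$. Then $1/\ell(y_i)=r(z_i)$, where
$$
r(z)=\frac{z-1}{a(z-1)+b}.
$$
We must show that $\sum_ir(z_i)\le\Pi$. Maximize this sum over the compact set $\{z_i\ge1,\ \prod_iz_i=\Pi\}$, and choose a maximizer with the fewest coordinates larger than one.

Suppose that two such coordinates $z,z'$ differ. With $zz'$ fixed, $r(z)+r(z')$ is a ratio of affine functions of $z+z'$ with positive denominator. It is therefore strictly monotone or constant in $z+z'$. The current value of $z+z'$ is interior to its range $[2\sqrt{zz'},\,1+zz']$, so the function must be constant. We may then replace $(z,z')$ by $(1,zz')$, which contradicts the choice of maximizer.

Thus, for some $u\ge1$, exactly $u$ coordinates equal $\Pi^{1/u}$ and the others equal one. Let $x$ satisfy $s(x)^u=1/\Pi$. The maximum is $u/\ell(x)\le s(x)^{-u}=\Pi$. ∎

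**Theorem 1.** For all $m$ and $n$, every Gaussian-input code with power at most $P$ satisfies $F(Q)\le\Phi(PQ)$ for all $Q>0$. Hence
$$
P_G(\mathcal F)\ge\sup_{Q>0}\frac{\Phi^{-1}(\mathcal F(Q))}{Q}. \tag{8}
$$

*Proof.* Subtracting the mean of $U$ and rotating the channel do not change $F$ or increase the power. Coordinates of zero variance carry no information. We may therefore write the remaining coordinates, of which there are at most $m$, as $U_j=\sqrt{P_j}\,G_j$. Here $G$ is standard Gaussian, $P_j>0$, and $\sum_jP_j\le mP$.

The variables $X-G-V$ form a Markov chain, and $G_j$ has correlation $\sqrt{s(P_jQ)}$ with $V_j$. Since $\mathbb E[X|G]=\sum_{k\ne0}g_kh_k(G)$, equation (1) yields
$$
mF(Q)=\sum_{k\ne0}\|g_k\|^2\prod_js(P_jQ)^{k_j}.
$$

Let $\ell$ be the tangent to $\Phi$ at $PQ$. Its slope and intercept are positive. By concavity and Lemma 3, it satisfies the hypothesis of Lemma 4. Put $w_j=\ell(P_jQ)$, and apply Lemma 4 to the list in which $P_jQ$ appears $k_j$ times. Together with (6), this gives
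$$
mF(Q)\le\sum_{k\ne0}\frac{\|g_k\|^2}{\sum_jk_j/w_j}\le\sum_j\ell(P_jQ)\le m\,\ell(PQ)=m\,\Phi(PQ).\qquad∎
$$

## V. Eigenvector Transmission

Take $n=m^2+m$. Arrange $m^2$ source samples as an $m\times m$ matrix $\mathbf M$, and call the remaining samples $X'\in\mathbb R^m$. Let $e$ be the unit eigenvector of $(\mathbf M+\mathbf M^T)/2$ for the largest eigenvalue $\lambda_{\max}$, with its sign fixed by any measurable rule. The encoder sends
$$
U=\sqrt P\;\operatorname{sign}(X'_1)\,\|X'\|\;e .
$$
By orthogonal invariance, $\operatorname{sign}(X'_1)\,e$ is uniform on the unit sphere. It is also independent of $\|X'\|$, so $U\sim\mathcal N(0,P\mathbf I_m)$ exactly.

The receiver forms $Y=V/\sqrt{P+N}$ and estimates $\mathbf M$ by a multiple of $YY^T-\mathbf I$.

**Theorem 2.** As $m\to\infty$, eigenvector transmission achieves the profile $2s(PQ)^2$. For each $Q$ with $PQ\le1.55$, the supremum of $F(Q)$ over Gaussian-input codes with power at most $P$ equals $\Phi(PQ)$.

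*Proof.* Let $\mu_m=\mathbb E\lambda_{\max}$. It is classical that $\mu_m/\sqrt m\to\sqrt2$ [15]. We have $\mathbb E\operatorname{Tr}\mathbf M=0$, and $W$ is centered and independent of $(\mathbf M,U)$. Therefore
$$
\mathbb E\langle\mathbf M,YY^T-\mathbf I\rangle=\frac{\mathbb E[U^T\mathbf MU]}{P+N}=s(PQ)\,m\,\mu_m .
$$
Since $Y$ is standard Gaussian, $\mathbb E\|YY^T-\mathbf I\|_F^2=m(m+1)$. The best multiple of $YY^T-\mathbf I$ thus gives
$$
F(Q)\ge\frac{\mu_m^2}{m+1}\,s(PQ)^2\longrightarrow2s(PQ)^2 .
$$

Uncoded transmission achieves $s(PQ)$. Time sharing between uncoded transmission at SNR $x_1$ and eigenvector transmission at SNR $x_2$ achieves the segment of $\Phi$ between these points. Theorem 1 gives the converse. ∎

There is also a consequence at bandwidths that are not small.

**Corollary 1.** Fix $0<\kappa<1$ and $x=P/N$. The uncoded distortion $1-\kappa s(x)$ is optimal among Gaussian-input codes with bandwidth factor $\kappa$ if and only if $x\le x_1$.

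*Proof.* Sufficiency follows from Theorem 1.

Let $x>x_1$, put $x'=\max(x,x_2)$, and let $\ell_x$ be the tangent to $s$ at $x$. We claim that $\ell_x(x')<2s(x')^2$. If $x\le x_2$, this holds because $\ell_x(x_2)$ strictly decreases in $x$ from its value $2s(x_2)^2$ at $x=x_1$. If $x>x_2$, it holds because $s(x)>\frac12$.

Fix an eigenvector code of length $m_0$ whose fidelity $F'$ at SNR $x'$ exceeds $\ell_x(x')$. Use it on a fraction $\epsilon$ of the channel uses, and send uncoded samples on the others with the remaining power. The fidelity is
$$
s(x)+\epsilon\big(F'-\ell_x(x')\big)+O(\epsilon^2),
$$
and $1+\epsilon m_0$ source samples are needed per channel use. For small $\epsilon$, the fidelity exceeds $s(x)$ and $1+\epsilon m_0<1/\kappa$. ∎

## VI. Analysis for Specific Profiles

For order one, [1] already gives $P_G=P_{\min}=\alpha$. In general, rescaling the channel shows that both minimum powers for $\mathcal F_L$ are proportional to $\alpha^{1/L}$. In the proofs we therefore take $\alpha=1$, so that the profile is $1/(1+N^L)$.

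### A. Rational Profile with Order Two

Since $(1+N)^2\le2(1+N^2)$, eigenvector transmission with $P=\sqrt\alpha$ meets $\mathcal F_2$. This is already beyond the reach of the layered scheme.

**Lemma 5.** For every $K$, the $K$-layer fidelity of [1, Section V-C] can meet $\mathcal F_2$ only if $P>1.07\sqrt\alpha$.

*Proof.* That fidelity consists of an analog term $P_a/(P+N)$ and $K$ steps, with $P=P_a+\sum_kP_k$. Step $k$ is present for $N\le1/Q_k$ and has height
$$
\ln\frac{1+Q_k\sum_{i\ge k}P_i}{1+Q_k\sum_{i>k}P_i}\le P_kQ_k .
$$
The integral of the fidelity over $0<N<(e-1)P$ is thus at most $P_a+\sum_kP_k=P$. Meeting the profile requires $\arctan((e-1)P)\le P$. This fails at $P=1.07$, and by concavity it fails for all smaller $P>0$. ∎

The best Gaussian-input code does slightly better than $\sqrt\alpha$ by using two power levels.

**Theorem 3.** We have $P_G(\mathcal F_2)=c_2\sqrt\alpha$, where
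$$
c_2=\frac{F_*-a_0}{b_0}\sqrt{\frac1{F_*}-1}=0.970\ldots,\qquad F_*=\frac{1+\sqrt{1+8a_0}}4 .
$$

*Proof.* Theorem 1 and $\Phi(x)\le a_0+b_0x$ show that any achievable power satisfies
$$
\frac1{1+N^2}\le a_0+\frac{b_0P}N\quad\text{for all }N>0. \tag{9}
$$
Write $f=1/(1+N^2)$. The derivative of $N(f-a_0)$ with respect to $N$ is $f(2f-1)-a_0$. So $N(f-a_0)$ is largest where $f=F_*$, that is, at $N_*=\sqrt{1/F_*-1}\approx0.787$. Thus (9) is equivalent to $P\ge c_2$. For $P=c_2$, its two sides are tangent at $N_*$.

For achievability, note that $c_2/N_*\approx1.233$ lies in $(x_1,x_2)$. Write it as $\theta x_1+(1-\theta)x_2$, so that $\theta\approx0.305$. On a fraction $\theta$ of the channel uses, send uncoded samples with power $P_1=x_1N_*$. On the rest, use eigenvector transmission with power $P_2=x_2N_*$. The average power is $c_2$, and the achieved fidelity is
$$
\frac{A}{P_1+N}+\frac{B}{(P_2+N)^2},\qquad A=\theta P_1,\quad B=2(1-\theta)P_2^2\approx1.95. \tag{10}
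$$

Because $a_0+b_0x$ is the common tangent, (10) has the same value and slope at $N_*$ as $a_0+b_0c_2/N$. It is therefore tangent to the profile there. Clearing denominators, we must show that
$$
R(N)=(1+N^2)\big[A(P_2+N)^2+B(P_1+N)\big]-(P_1+N)(P_2+N)^2 \tag{11}
$$
is nonnegative for $N>0$.

This quartic has a double root at $N_*$. Its leading coefficient is $A>0$, and its cubic coefficient is $r_3=2AP_2+B-1>0$. Its constant term is $r_0=(1-\theta)P_1P_2^2>0$. Comparing coefficients gives
$$
R(N)=(N-N_*)^2\big[AN^2+(r_3+2AN_*)N+r_0/N_*^2\big]\ge0.\qquad∎
$$

### B. Rational Profile with Order Three

Here no time sharing is needed.

**Theorem 4.** Eigenvector transmission is optimal for $\mathcal F_3$ among Gaussian-input codes, and
$$
P_G(\mathcal F_3)=\frac{2+\sqrt7}{3}\,\big((3-\sqrt7)\,\alpha\big)^{1/3}.
$$

*Proof.* Put $y=\sqrt{2(1+N^3)}>\sqrt2$. The condition $2s(P/N)^2\ge1/(1+N^3)$ is equivalent to
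$$
P\ge\frac N{y-1}=\frac{(y^2/2-1)^{1/3}}{y-1}.
$$
The derivative of the right side has the sign of $6-2y-y^2$. Its maximum is therefore at $y=\sqrt7-1$, where $N^3=3-\sqrt7$, and it equals the stated power.

At this noise level and power, the SNR is $x=(2+\sqrt7)/3=1.5485\ldots$, which lies in $[x_2,1.55]$. The profile there equals $2s(x)^2=\Phi(x)$, so (8) gives the matching lower bound. ∎

### C. Extension to a Digital Layer

We first extend the converse to inputs that are Gaussian only when a digital message is given. The message may determine both the mean and the covariance of the input.

**Theorem 5.** Suppose that the encoder produces a discrete variable $J$ such that $U$ is Gaussian given $J$. If the power is at most $P$, then
$$
\sqrt{F(Q)}\le\sqrt{\Phi(PQ)}+\sqrt{2I(X;J)/m}.
$$
In particular, the minimum powers in Theorems 3 and 4 are unchanged if such codes are allowed with $I(X;J)/m\to0$.

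*Proof.* Talagrand's inequality [16] states that the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice its divergence from that law. Apply it to the law of $X$ given each value of $J$. This produces $\tilde X\sim\mathcal N(0,\mathbf I_n)$, independent of $J$, with $\mathbb E\|X-\tilde X\|^2\le2I(X;J)$. We generate $\tilde X$ independently of the channel noise.

Given $J$, the pair $(\tilde X,U)$ is a Gaussian-input code. Theorem 1 and the concavity of $\Phi$ give $\mathbb E\|\mathbb E[\tilde X|V,J]\|^2\le m\Phi(PQ)$. Conditional expectation is a contraction in $L^2$, so the triangle inequality completes the proof. ∎

A digital layer of positive rate does help. We use it to tell the receiver which source samples were sent uncoded.

**Theorem 6.** For unrestricted codes,
$$
0.672\sqrt\alpha\le P_{\min}(\mathcal F_2)\le0.94\sqrt\alpha .
$$

*Proof.* The lower bound is (2) evaluated at $N=3/4$.

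For the upper bound, take $\lceil e^{0.0135m}\rceil$ source blocks $X^j\in\mathbb R^m$ and one more block $X'$. Let $J$ be the index of the block $X^j$ of largest norm. By Cramér's theorem, the event $\|X^j\|^2\ge1.25m$ has exponent $\frac12(0.25-\ln1.25)<0.0135$. Hence $\|X^J\|^2\ge1.25m$ with probability tending to one.

Send
$$
U=c(J)+\sqrt{0.45}\;\|X'\|\,\frac{X^J}{\|X^J\|},
$$
where $c$ is a channel code whose codewords have power at most $0.1$. The second term is $\mathcal N(0,0.45\,\mathbf I_m)$ and is independent of the uniform index $J$. Since $\frac12\ln(1+0.1/3.65)>0.0135$, we can choose $c$ so that $J$ is decoded with vanishing error probability for all $N\le3.2$.

The receiver estimates $X^J$ by a multiple of $V-c(J)$. We have
$$
\mathbb E\langle X^J,V-c(J)\rangle\ge(1-o(1))\,m\sqrt{0.45\cdot1.25},\qquad\mathbb E\|V-c(J)\|^2=m(0.45+N).
$$
A decoding error changes the total squared error by at most a constant times $\|X^J\|^2+\|V\|^2+m$. This quantity has $L^2$ norm $O(m)$, so errors cost $o(m)$ in expectation. The code thus has power at most $0.55$ and achieves fidelity $1.25\cdot0.45/(0.45+N)$ for $N\le3.2$.

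Use this code on $2/5$ of the channel uses, and use eigenvector transmission with power $1.2$ on the rest. The average power is at most $0.94$.

For $N>3.2$, the eigenvector part alone gives $1.728/(1.2+N)^2$. This meets the profile because $0.728N^2-2.4N+0.288>0$ there.

For $N\le3.2$, the fidelity has the form (10) with $A=0.225$, $B=1.728$, $P_1=0.45$, and $P_2=1.2$. The polynomial (11) becomes
$$
0.225N^4+1.268N^3-1.5234N^2-0.252N+0.4536 .
$$
Each coefficient is at least the corresponding coefficient of
$$
(N-0.76)^2\,(0.225N^2+1.61N+0.78),
$$
so the polynomial is nonnegative for $N>0$. ∎

The two bounds in Theorem 6 differ by less than 1.5 dB for every $\alpha$. Together with Theorem 3, they show that Gaussian-input codes are strictly suboptimal for order two, but by less than 1.6 dB. The exact value of $P_{\min}(\mathcal F_2)$ remains open.
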